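\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eop}{\hfill\ensuremath{\blacksquare}}
\makeatletter
\renewcommand{\@biblabel}[1]{}
\makeatother

\begin{document}
\begin{frontmatter}

\title{Universal Hilbert Spaces for the Dual Koopman System:\\ a Characterization of the Polydisc\\ among Convex Reinhardt Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Koopman operator; reproducing kernel Hilbert space; Hardy space on the polydisc; semigroups of composition operators; nonlinear observer design.
\end{keyword}

\begin{abstract}
The dual Koopman approach to state estimation needs a reproducing kernel Hilbert space that is invariant under the flow. This paper asks when a single space of holomorphic functions serves all systems on a bounded convex domain of $\C^n$ whose complex vector field is holomorphic, is continuous up to the boundary, and leaves the domain forward invariant. On the polydisc, the Hardy space does so. Every such system has a strongly continuous Koopman semigroup, whose growth is bounded by the supremum norm of the vector field. This answers a question of Mohet, Mauroy and Winkin. The main result is a converse for $n\geqslant2$. On every bounded convex domain with $C^2$ boundary, such as the ball, and on every bounded convex Reinhardt domain other than a polydisc, a reproducing kernel Hilbert space of holomorphic functions that is invariant under all these systems contains only constants. For $n\geqslant 2$, the Hardy space is also the smallest space on the polydisc that contains the coordinates and obeys a growth bound of this kind. Finally, for flows that map the polydisc into compact subsets, a Hautus condition is shown to be necessary and sufficient for norm convergence of the dual Koopman observer at a prescribed rate.
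\end{abstract}

\end{frontmatter}

\section{Introduction}

The Koopman operator turns the estimation of a nonlinear state into a linear problem in infinite dimension. In the dual formulation of \cite{MMW}, the state is represented by a reproducing function, which evolves under the adjoint Koopman semigroup and is tracked by a Luenberger observer. The construction rests on the choice of a reproducing kernel Hilbert space (RKHS) that is invariant under the dynamics. Since the model varies with parameters and inputs, one would like to choose this space once, from the knowledge of the state domain alone.

Spaces of Sobolev type are invariant under sufficiently smooth dynamics \cite{Koh}, and have recently been used for observer design in \cite{Tang}. Spaces of holomorphic functions have better spectral properties, but they are more rigid. For a large class of analytic kernels on the whole space, only affine maps induce bounded operators \cite{IIS}. On the Fock space in several variables, even an affine flow that acts by bounded operators can fail to act strongly continuously \cite{BWY}. On the unit disc there is no such difficulty. Every holomorphic semiflow induces a strongly continuous semigroup on the Hardy space \cite{BP}, and this semigroup is quasi-contractive \cite{ACP}. The reason is Littlewood's subordination theorem, which fails in several variables. There, boundedness of a composition operator is a delicate property of its symbol, see \cite{CW} and \cite{Wog} for the ball and \cite{Jaf} for the polydisc. These criteria concern one map acting on one given space.

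The theory of \cite{MMW} is set in the Hardy space on the polydisc. Each Koopman operator is shown there to be bounded when the flow sends the closed polydisc into its interior. Strong continuity is left as an open question, and pseudo-weak solutions are introduced to work without it. The use of other function spaces is proposed as a perspective. Two questions therefore arise. Is the Hardy space on the polydisc adequate for the whole class of holomorphic dynamics? And could the polydisc be replaced by a ball, an ellipsoid or another level set of a Lyapunov function, given a suitable Hilbert space?

We answer both questions for vector fields that are holomorphic in the domain and continuous on its closure. The first answer is positive. Forward invariance of the polydisc alone gives a strongly continuous semigroup with an explicit growth bound, and the bound persists in the presence of inputs (Theorem~\ref{thm:poly}). The second answer is negative, and is our main result. In dimension $n\geqslant2$, on a bounded convex domain with $C^2$ boundary, \emph{no} RKHS of holomorphic functions containing a nonconstant function is invariant under all these flows (Theorem~\ref{thm:curved}). No symmetry of the space and no integral formula for its norm are assumed. The theorem also covers many nonsmooth domains. As a consequence, among bounded convex Reinhardt domains, which are the natural domains for expansions in monomials, such a space exists exactly on polydiscs (Theorem~\ref{thm:main}). To our knowledge, no obstruction covering all Hilbert spaces was previously known for flows on the ball.

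Section~\ref{sec:pre} introduces the dynamics and the notion of universal space. The polydisc is treated in Section~\ref{sec:poly} and curved domains in Section~\ref{sec:curved}. Section~\ref{sec:obs} draws the consequences for the observer, Section~\ref{sec:ex} gives two explicit examples, and Section~\ref{sec:end} concludes. The geometric lemmas are proved in the appendix.

\section{Koopman operator theory and universal spaces}\label{sec:pre}

\subsection{Preliminaries on the dynamics}

Let $\Omega\subset\C^n$ be a bounded convex domain, and consider the system $\dot{\mathbf x}=F(\mathbf x)$ with flow $\varphi^t$.
\begin{itemize}
\item[] \textbf{Assumption 1 (admissible field).} The map $F\colon\overline\Omega\to\C^n$ is continuous and is holomorphic on $\Omega$. Solutions that start in $\Omega$ stay in $\Omega$ for all $t\geqslant0$.
\end{itemize}
On the polydisc this is the first assumption of \cite{MMW}. As in that paper, $F$ may have complex coefficients. We write $\|F\|=\sum_j\sup_\Omega|F_j|$.

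An \emph{inner normal} at $q\in\partial\Omega$ is a complex linear functional $\nu$ of norm one such that $\re\nu(q'-q)\geqslant0$ for all $q'\in\Omega$. A field that is continuous on $\overline\Omega$ and holomorphic on $\Omega$ is \emph{inward} if $\re\nu(F(q))\geqslant0$ for all such pairs $(q,\nu)$. It is \emph{strictly inward} if all these inequalities are strict. The following fact is standard, see \cite{RS}, and a short proof is recalled in the appendix.

\begin{lem}\label{lem:inward}
Every inward field is admissible.
\end{lem}

\subsection{Universal spaces}

By an RKHS on $\Omega$ we always mean a Hilbert space $X$ of holomorphic functions on $\Omega$ with bounded point evaluations, $f(q)=\langle f,k_q\rangle$. Inner products are linear in the first argument. The Koopman operator is $K_F(t)f=f\circ\varphi^t$, and we set $A_Ff=F\cdot\nabla f$ on the domain $\{f\in X\colon F\cdot\nabla f\in X\}$.

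If $K_F(t)X\subseteq X$, then $K_F(t)$ is bounded by the closed graph theorem, and $K_F(t)^*k_q=k_{\varphi^t(q)}$. Otherwise we put $\|K_F(t)\|=\infty$. Thus $\|K_F(t)\|\leqslant M$ if and only if
\begin{equation}\label{eq:ker}
\Big\|\sum_jc_jk_{\varphi^t(q_j)}\Big\|\leqslant M\Big\|\sum_jc_jk_{q_j}\Big\|
\end{equation}
for all finite sums. The map $q\mapsto k_q$ is antiholomorphic, hence continuous. It follows from \eqref{eq:ker} that $F\mapsto\|K_F(t)\|$ is lower semicontinuous on the admissible fields, for the norm $\|F\|$.

\begin{defn}
An RKHS on $\Omega$ is \emph{nontrivial} if it contains a nonconstant function. It is \emph{universal} if it is nontrivial and invariant under $K_F(1)$ for every admissible $F$.
\end{defn}

Since $tF$ is admissible together with $F$, a universal space is invariant at all times. Neither strong continuity nor any uniformity in $F$ is required.

\section{The dual Koopman system on the polydisc}\label{sec:poly}

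In this section $\Omega=\D^n$. The Hardy space $\HH=\HH(\D^n)$ is the RKHS in which the monomials $z^\alpha$ are orthonormal. Its reproducing functions satisfy $\|k_z\|^2=\prod_j(1-|z_j|^2)^{-1}$.

\subsection{Well-posedness}

For an admissible field, define
\[
\omega(F)=\sum_{j=1}^n\sup\{|F_j(z)|\colon z\in\D^n,\ z_j=0\}\leqslant\|F\|.
\]
Subordination fails for self-maps of $\D^n$. However, the generator of a flow is a sum of $n$ terms, and the one-variable theorem applies to each of them.

\begin{lem}\label{lem:diss}
If $F$ is admissible, then for every polynomial $g$,
\[
\re\langle A_Fg,g\rangle\leqslant\omega(F)\|g\|^2 .
\]
\end{lem}
\begin{pf}
Fix $j$ and the remaining variables $\hat z_j\in\D^{n-1}$. Then $\phi_t(\lambda)=\varphi^t_j(\lambda,\hat z_j)$ is a self-map of $\D$, and $\phi_t(\lambda)=\lambda+tF_j(\lambda,\hat z_j)+o(t)$ locally uniformly. Littlewood's inequality \cite[Corollary 3.7]{CM} states that
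\[
\|u\circ\phi_t\|^2\leqslant\frac{1+|\phi_t(0)|}{1-|\phi_t(0)|}\,\|u\|^2,\quad u\in\HH(\D).
\]
For a polynomial $u$, it gives
\[
\re\langle u\circ\phi_t,u\rangle\leqslant\big(1+t|F_j(0,\hat z_j)|+o(t)\big)\|u\|^2 .
\]
The left-hand side involves finitely many Taylor coefficients of $u\circ\phi_t$, so we may differentiate at $t=0$:
\[
\re\langle F_j(\cdot,\hat z_j)u',u\rangle\leqslant|F_j(0,\hat z_j)|\,\|u\|^2 .
\]
Take $u=g(\cdot,\hat z_j)$, integrate over $\hat z_j\in r\mathbb T^{n-1}$, let $r\to1$, and sum over $j$.\eop
\end{pf}

Let $P_N$ be the orthogonal projection onto the polynomials of degree at most $N$. Time-varying fields are allowed below, so that systems with inputs and switched systems are covered.

\begin{thm}\label{thm:poly}
Let $t\mapsto F_t$ be a family of admissible fields on $\D^n$, piecewise continuous for the norm $\|\cdot\|$. Put $\varpi(t)=\int_0^t\omega(F_s)\,ds$.
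\begin{enumerate}
\item The flow $\varphi^{t}$ of $\dot{\mathbf x}=F_t(\mathbf x)$ from time $0$ exists on $\D^n$ for all $t\geqslant0$, and $\|f\circ\varphi^t\|\leqslant e^{\varpi(t)}\|f\|$ on $\HH$.
\item Let $\dot f_N=(P_NA_{F_t}P_N)^*f_N$ and $f_N(0)=P_Nk_{\mathbf x(0)}$. If $\max_j|x_j(s)|\leqslant r<\rho\leqslant1$ on $[0,t]$, then
\[
\|f_N(t)-P_Nk_{\mathbf x(t)}\|\leqslant\frac{N\rho^Ne^{\varpi(t)}}{(1-r^2/\rho^2)^{n/2}}\int_0^t\|F_s\|\,ds .
\]
\item If $F_t=F$ is constant, then $K_F(t)$ and $K_F(t)^*$ are strongly continuous semigroups on $\HH$, with generators $A_F$ and $A_F^*$, and
\[
\|K_F(t)\|\leqslant e^{t\omega(F)}.
\]
\end{enumerate}
\end{thm}
\begin{pf}
We begin with (2), on any interval on which the solution exists. Put $A_N=P_NA_{F_t}P_N$. By Lemma~\ref{lem:diss}, the propagator of $A_N^*$ from time $s$ to time $t$ has norm at most $e^{\varpi(t)-\varpi(s)}$. For a polynomial $g$ of degree at most $N$,
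\[
\frac d{dt}\langle g,P_Nk_{\mathbf x}\rangle=\langle g,A_N^*P_Nk_{\mathbf x}\rangle+\langle A_{F_t}g,(I-P_N)k_{\mathbf x}\rangle .
\]
Moreover $\|A_{F_t}g\|\leqslant N\|F_t\|\,\|g\|$, and
\[
\|(I-P_N)k_{\mathbf x}\|^2=\sum_{|\alpha|>N}|\mathbf x^\alpha|^2\leqslant\frac{\rho^{2N}}{(1-r^2/\rho^2)^{n}} .
\]
Variation of constants gives (2).

Apply (2) to finitely many solutions and let $N\to\infty$. The bound on the propagator yields \eqref{eq:ker} with $M=e^{\varpi(t)}$, as long as these solutions exist. In particular $\|k_{\mathbf x(t)}\|$ stays bounded on bounded intervals, so no solution reaches the boundary. This proves (1).

In case (3), the semigroup is locally bounded, and $\langle K_F(t)f,k_z\rangle=f(\varphi^t(z))$ is continuous in $t$. The semigroup and its adjoint are therefore weakly continuous, hence strongly continuous \cite[Theorem I.5.8]{EN}. Pointwise differentiation shows that $A_F$ extends the generator. If $A_Ff=\lambda f$ with $\lambda>\omega(F)$, then $K_F(t)f=e^{\lambda t}f$, so $f=0$. Hence the extension is not proper.\eop
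\end{pf}

Part (3) settles the question raised in \cite[Section 4.2]{MMW}, and it uses only the first assumption of that paper. The pseudo-weak solutions of the dual Koopman system are thus ordinary mild solutions, and they exist for every initial condition in $\HH$.

\begin{rem}
The growth bound is attained by $F_j=a_j(1-z_j^2)$ with $a_j\geqslant0$, whose flow is a product of disc automorphisms. The systems in (2) are the finite sections of the Carleman linearization, for which other error bounds can be found in \cite{FP} and \cite{Ami}.
\end{rem}

\subsection{Minimality of the Hardy space}

\begin{prop}\label{prop:min}
Let $n\geqslant2$, and let $X$ be an RKHS on $\D^n$ that contains the coordinate functions. Suppose that $\|K_F(1)\|$ is bounded on the set of admissible polynomial fields with $\|F\|\leqslant1$. Then $\HH\subseteq X$.
\end{prop}
\begin{pf}
Since $K_{jF}(1)=K_F(1)^j$, the norms are bounded on every bounded set of admissible polynomial fields. Let $\mathbf e_j$ be the coordinate vectors.

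If $\alpha_j=0$, the inward field $(z^\alpha-z_j)\mathbf e_j$ sends $z_j$ to $e^{-1}z_j+(1-e^{-1})z^\alpha$. So these monomials lie in $X$ and have bounded norms.

Any other monomial is $z_1^kz^{\alpha}$ with $k\geqslant1$, $\alpha\ne0$ and $\alpha_1=0$. For $|\theta|=1$, the inward field $-k^{-1}z_1(1+\theta z^\alpha)\mathbf e_1$ sends $z_1^k$ to $z_1^k\exp(-1-\theta z^\alpha)$. Averaging against $\overline\theta$ shows that $\|z_1^kz^\alpha\|_X$ is bounded as well.

Finally, the rotations $R_\theta$, $\theta\in\mathbb T^n$, act with norms at most some $M$. For a polynomial $f=\sum f_\alpha z^\alpha$,
\[
\|f\|_X^2\leqslant M^2\!\int_{\mathbb T^n}\!\|f\circ R_\theta\|_X^2\,d\theta=M^2\sum_\alpha|f_\alpha|^2\|z^\alpha\|_X^2 ,
\]
where $d\theta$ is normalized. The claim follows by density.\eop
\end{pf}

\section{The dual Koopman system on curved domains}\label{sec:curved}

\subsection{Curved domains}

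Let $D\subset\C^d$ be a bounded convex domain. By Alexandrov's theorem \cite{EG}, its boundary has a second order expansion at almost every point. At such a point we can choose affine coordinates $p=(w,z)\in\C\times\C^{d-1}$ in which $D\subset\{\re w>0\}$ and, near the origin, $D=\{\re w>g(\tilde p)\}$. Here $\tilde p=(\im w,z)$ and
\begin{equation}\label{eq:exp}
g(\tilde p)=Q(\tilde p)+o(|\tilde p|^2),\quad Q(0,z)=H(z)+\re S(z),
\end{equation}
where $Q\geqslant0$ is a real quadratic form, $H$ is Hermitian, and $S$ is a complex quadratic form. The form $H$ is the \emph{Levi form}.

\begin{defn}\label{def:curved}
The domain $\Omega$ is \emph{curved} if there are complex affine coordinates $q=(p,s)\in\C^d\times\C^{n-d}$, with $2\leqslant d\leqslant n$, such that the following holds.
\begin{enumerate}
\item The projection $D$ of $\Omega$ to $\C^d$ satisfies $D\times\{0\}\subseteq\Omega$.
\item At almost every point $a$ of some nonempty open set $\Gamma\subseteq\partial D$, the Levi form is positive definite and the fibre $E(a)=\{s\colon(a,s)\in\overline\Omega\}$ is a neighborhood of $0$.
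\end{enumerate}
\end{defn}

For $d=n$ the variable $s$ is absent, and only the condition on the Levi form remains. Every bounded convex domain with $C^2$ boundary in dimension $n\geqslant2$ is curved, because it is strongly convex near a boundary point of maximal modulus. The variable $s$ is needed only for nonsmooth domains.

\begin{thm}\label{thm:curved}
Let $\Omega$ be curved and let $X$ be a nontrivial RKHS on $\Omega$. Then there is an inward field $F$ such that $X$ is not invariant under $K_F(1)$. Moreover, $\|K_F(1)\|$ is unbounded on the set of strictly inward polynomial fields with $\|F\|\leqslant1$.
\end{thm}

The proof occupies Sections \ref{ss:point} to \ref{ss:limit}. Until its last paragraph, we assume for a contradiction that $\|K_F(1)\|<\infty$ for every inward $F$.

The plan is as follows. A uniformly small change of the field can prescribe the flow in a small window near the boundary. Baire's theorem then bounds all the prescribed flows by one constant. Magnifying $X$ in the windows produces a Hilbert space on the Siegel half-space, on which both the Heisenberg group and a certain collapsing map act boundedly. These two properties are incompatible.

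Magnification at a boundary point is the scaling method of complex analysis, see \cite{Fra}. The collapsing map has the degenerate boundary contact that appears in the criterion of \cite{Wog}. Invariant spaces on the half-space are studied in \cite{CP}, but we use none of those results.

\subsection{Choice of a boundary point}\label{ss:point}

For $p\in D$ we write $k_p$ for $k_{(p,0)}$. The letters $c$ and $C$ denote positive constants.

\begin{lem}\label{lem:point}
The coordinates $p=(w,z)$ can be chosen so that the following holds.
\begin{enumerate}
\item The expansion \eqref{eq:exp} holds with $H(z)=|z|^2$.
\item The fibre $E(0)$ is a neighborhood of $0$. On a subset of $\partial D$ of density one at $0$, we have $E(a)\to E(0)$ in the Hausdorff metric as $a\to0$.
\item For some $N_0\in\mathbb N$, we have $\|k_p\|\leqslant C\dist(p,\partial D)^{-N_0}$ for $p\in D$ near $0$.
\item Some $f\in X$ is holomorphic near $\overline\Omega$ and satisfies $\partial_wf(0)\ne0$.
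\end{enumerate}
\end{lem}
\begin{pf}
For $a\in\partial D$, the homothety of ratio $1/2$ centered at $(a,0)$ is the time-one map of an inward field. The norm of its composition operator is finite and lower semicontinuous in $a$. By Baire's theorem, it is at most some $2^{N_0}$ on a nonempty open set $\Gamma'\subseteq\Gamma$.

The map $E$ is upper semicontinuous, hence Borel. By Lusin's theorem and the density theorem, it is approximately continuous almost everywhere. We can thus place the origin at a point of $\Gamma'$ where (1) and (2) hold.

Fix $p_*\in D$. A point $p\in D$ near $0$ can be written as $a+2^{-j}\theta(p_*-a)$ with $a\in\Gamma'$, $j\in\mathbb N$ and $1/2<\theta\leqslant1$. It is the image, under $j$ homotheties centered at $a$, of a point of the compact set $(p_*+\overline D)/2\subset D$. Hence $\|k_p\|\leqslant C2^{jN_0}$. Since $\dist(p,\partial D)\leqslant C2^{-j}$, (3) follows.

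Finally, take $f_0\in X$ and $q_0\in\Omega$ with $df_0(q_0)\ne0$. Choose a matrix $J$ such that $df_0(q_0)e^J$ does not vanish on the $w$-axis. For large $t$, the field $(J-tI)(q-q_0)$ is inward, and $f(q)=f_0(q_0+e^{-t}e^J(q-q_0))$ satisfies (4).\eop
\end{pf}

Put $\mu(p)=|z|^2+|w|^{3/2}$, so that $|p|^2\leqslant C\mu(p)$ on $\overline D$. Let $(p,s)\in\partial\Omega$, and let $\nu=(\nu',\nu'')$ be an inner normal at this point. To this pair we attach the numbers
\[
\varsigma=-\re\nu''(s),\qquad r=(\mu(p)+\varsigma)^{1/2}.
\]
Note that $\varsigma\geqslant0$, because $(p,0)\in\overline\Omega$. For a field $F=(F_w,F_z)$ on $\overline D$, the lifted field $F^\sharp(p,s)=(F(p),-s)$ satisfies $\re\nu(F^\sharp)=\re\nu'(F)+\varsigma$.

\begin{defn}
Let $\mathcal B$ be the set of fields $F$, holomorphic on $D$ and continuous on $\overline D$, for which there are $c,C>0$ such that
\begin{align}
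&|F_w|+|F_z|^2\leqslant C\mu\quad\text{on }\overline D,\label{B1}\\
&\re\nu'(F(p))+\varsigma\geqslant cr^2\quad\text{for all pairs }((p,s),\nu).\label{B2}
\end{align}
\end{defn}

The next lemma gathers the convex geometry that we need. It is proved in the appendix.

\begin{lem}\label{lem:geom}
The following assertions hold.
\begin{enumerate}
\item There is a polynomial $\ell=w-\tau S(z)-\tau'w^2$, with $\tau,\tau'>0$, such that $\re\ell\geqslant c|p|^2$ and $|w|\leqslant C|\ell|$ on $\overline D$.
\item As $r\to0$, uniformly over all pairs and all vectors $V=(V_w,V_z)$,
\begin{align*}
\nu'(V)={}&\lambda\big(V_w-S'(z)V_z-2\langle V_z,z\rangle\big)\\
&+O(r)|V_w|+o(r)|V_z|,
\end{align*}
where $\lambda=\lambda(\nu)$ is real and tends to $1$.
\item The set $\mathcal B$ is not empty.
\end{enumerate}
\end{lem}

\subsection{Prescribing the flow in a window}

A \emph{window} is a map
\[
\Lambda(W,Z)=\big(iv+\delta W+\delta S(Z),\ \sqrt\delta\,Z\big)
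\]
with $0<v<1$ and $v^{7/5}\leqslant\delta\leqslant v^{6/5}$. As $v\to0$, we have $v^{3/2}\ll\delta\ll v$. All limits as $v\to0$ below are uniform in $\delta$. Define
\[
\varrho(W,Z)=\re W-|Z|^2,\qquad\mathcal U=\{\varrho>0\}.
\]
By \eqref{eq:exp}, $(\re w-g)\circ\Lambda=\delta(\varrho+o(1))$ on compact sets. So, for small $v$, a given compact subset of $\mathcal U$ is mapped into $D$, at distance at least $c\delta$ from $\partial D$. On compact sets we also have
\begin{equation}\label{eq:win}
\begin{split}
\mu\circ\Lambda&=O(\delta),\\
\ell\circ\Lambda&=iv+\delta\big(W+(1-\tau)S(Z)+o(1)\big).
\end{split}
\end{equation}
In the coordinates $(W,Z)$, a field $V$ on $D$ becomes
\[
\Lambda^*V=\Big(\frac{V_w-S'(z)V_z}{\delta},\ \frac{V_z}{\sqrt\delta}\Big)\circ\Lambda .
\]
By \eqref{B1} and \eqref{eq:win}, $\Lambda^*F$ stays locally bounded as $v\to0$, for each $F\in\mathcal B$.

The function $\psi=\exp((iv-\ell)/\delta)$ has modulus at most one on $\overline D$. By \eqref{eq:win}, $\psi\circ\Lambda$ tends to
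\[
\psi_0=\exp(-W-(1-\tau)S(Z)),
\]
so $|\psi_0|\leqslant1$ on $\mathcal U$. A \emph{model field} is a field
\[
G=\big(\Pi(Z),\ -\kappa Z+a+\psi_0a'\big)
\]
with the following properties. We have $\kappa>0$ and $a,a'\in\C^{d-1}$. The polynomial $\Pi$ has degree at most two, and $b=\Pi(0)$ is real. For some $c>0$, all $Z$ and all $|\theta|\leqslant1$,
\begin{equation}\label{eq:model}
\re\big(\Pi(Z)-2\langle-\kappa Z+a+\theta a',Z\rangle\big)\geqslant c(1+|Z|^2).
\end{equation}
In particular $b>0$. The function $\varrho$ increases along the solutions of $G$ in $\mathcal U$, and these solutions exist for all positive times. We write $\exp G$ for the time-one map.

\begin{prop}\label{prop:glue}
Let $F\in\mathcal B$ and let $G$ be a model field. For each window with $v$ small enough there is $\tilde F\in\mathcal B$ such that, as $v\to0$, we have $\|\tilde F-F\|\to0$ and $\Lambda^*\tilde F\to G$ locally uniformly on $\mathcal U$.
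\end{prop}
\begin{pf}
\textbf{Construction.} With $Z=z/\sqrt\delta$, define a field $G^\delta$ on $\overline D$ by
\[
G^\delta_z=\sqrt\delta\,(-\kappa Z+a+\psi a'),\quad G^\delta_w=\delta\Pi(Z)+S'(z)G^\delta_z .
\]
Then $\Lambda^*G^\delta\to G$. With constants independent of the window,
\begin{equation}\label{eq:Gd}
\begin{split}
|G^\delta_z|&\leqslant C(\sqrt\delta+|z|),\\
|G^\delta_w-\delta b|&\leqslant C(\sqrt\delta\,|z|+|z|^2).
\end{split}
\end{equation}

We need a holomorphic cutoff that is almost real. Let $\eta\in(0,1)$, to be fixed below in terms of $F$ and $G$ only. Let $\Theta$ map the right half-plane conformally onto the interior of the ellipse $(\im\zeta)^2=\eta^2\re\zeta\,(1-\re\zeta)$. We choose $\Theta$ real on the real axis, with $\Theta(0)=1$ and $\Theta(\infty)=0$. Since the ellipse is analytic, $\Theta$ extends across the boundary, and $\Theta(\zeta)=\sigma/\zeta+O(\zeta^{-2})$ at infinity, with $\sigma>0$. Put
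\[
R=\sqrt{\delta v},\quad\chi=\Theta\Big(\frac{\ell+v^2/\ell}{R}\Big),\quad\epsilon=\frac{\sigma b\,\delta R}{v^2}.
\]
The function $\chi=\chi_1+i\chi_2$ is holomorphic on $D$ and continuous on $\overline D$, with $\chi(0)=0$. It satisfies $0\leqslant\chi_1\leqslant1$ and $|\chi_2|\leqslant\eta\sqrt{\chi_1}$. We define
\[
\tilde F(p)=F(p)+\chi(p)\big(G^\delta(p)-F(p)\big)-\epsilon p .
\]

\textbf{The two limits.} As $v\to0$, $\chi$ tends to $0$ uniformly outside every neighborhood of the origin. Also $|G^\delta-F|\leqslant C(\sqrt\delta+\sqrt\mu)$ and $\epsilon\to0$. Hence $\|\tilde F-F\|\to0$.

On compact subsets of $\mathcal U$, \eqref{eq:win} shows that the argument of $\Theta$ is $O(\delta/R)$, so $\chi\circ\Lambda\to1$. The field $\epsilon p$ contributes $O(\epsilon v/\delta)=O(R/v)$ to $\Lambda^*\tilde F$. Since $\Lambda^*F$ is bounded, $\Lambda^*\tilde F\to G$.

\textbf{Condition \eqref{B1}.} Here the window is fixed, and constants may depend on it. Near the origin, $\chi=\sigma Rv^{-2}w+O(|p|^2)$. By \eqref{eq:Gd}, $\chi G^\delta_w=\epsilon w+O(|p|^2)$, and the linear term is cancelled by $-\epsilon p$. Hence $\tilde F_w=O(\mu)$ and $\tilde F_z=O(\sqrt\mu)$.

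\textbf{Condition \eqref{B2}.} We first treat the pairs with $r<r_0$, for a small $r_0$. The constants in this step depend only on $F$, $G$ and the domain. By Lemma~\ref{lem:geom}(2) and \eqref{eq:Gd},
\[
\nu'(G^\delta)=\lambda\delta\big(\Pi(Z)-2\langle-\kappa Z+a+\psi a',Z\rangle\big)+\mathcal E,
\]
where $\mathcal E=O(r)(\delta+r^2)+o(r)(\sqrt\delta+r)$. Using \eqref{eq:model}, the fact that $b$ is real, and \eqref{B1} for $F$, we get
\begin{align}
\re\nu'(G^\delta)+\varsigma&\geqslant c(\delta+|z|^2+\varsigma)-o(1)(\delta+r^2),\label{eq:re}\\
|\im\nu'(G^\delta-F)|&\leqslant C(\sqrt\delta\,r+r^2),\label{eq:im}
\end{align}
where $o(1)$ refers to $r\to0$.

We claim that, when $v$ is small in terms of $\eta$,
\begin{equation}\label{eq:mix}
(1-\chi_1)r^2+\chi_1(\delta+|z|^2+\varsigma)\geqslant\tfrac12(r^2+\chi_1\delta).
\end{equation}
This is clear if $\chi_1\leqslant1/2$. If $\chi_1>1/2$, the argument of $\Theta$ is bounded in terms of $\eta$, so $|w|\leqslant C|\ell|\leqslant C_\eta v$. Then $|w|^{3/2}\leqslant\delta/2$, so $\delta+|z|^2+\varsigma\geqslant r^2+\delta/2$, and \eqref{eq:mix} follows.

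Now $\re\nu'(\tilde F)+\varsigma$ is the sum of
\begin{align*}
T_1&=(1-\chi_1)\big(\re\nu'(F)+\varsigma\big)+\chi_1\big(\re\nu'(G^\delta)+\varsigma\big),\\
T_2&=-\chi_2\im\nu'(G^\delta-F),\\
T_3&=-\epsilon\re\nu'(p).
\end{align*}
By \eqref{B2} for $F$, \eqref{eq:re} and \eqref{eq:mix}, there are $c_1,r_0>0$, independent of $\eta$, such that $T_1\geqslant c_1(r^2+\chi_1\delta)$ for $r<r_0$. By \eqref{eq:im},
\[
|T_2|\leqslant C\eta\sqrt{\chi_1}\,(\sqrt\delta\,r+r^2)\leqslant2C\eta\,(r^2+\chi_1\delta).
\]
Since $0\in\overline\Omega$, we have $\re\nu'(p)\leqslant\varsigma$, so $T_3\geqslant-\epsilon r^2$. We now fix $\eta$ with $2C\eta\leqslant c_1/2$. Then \eqref{B2} holds for $r<r_0$ as soon as $v$ is small.

For $r\geqslant r_0$, it follows from \eqref{B2} for $F$ and from $\|\tilde F-F\|\to0$.\eop
\end{pf}

Let $\mathcal S$ be the set of locally uniform limits on $\mathcal U$ of time-one maps of model fields. These maps do not decrease $\varrho$.

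\begin{cor}\label{cor:M}
There is $M\geqslant1$ with the following property. Let $\Lambda_i$ be windows with $v_i\to0$, and let $\Phi\in\mathcal S$. Then, for large $i$, there are holomorphic maps $\phi_i\colon D\to D$ such that $\Lambda_i^{-1}\circ\phi_i\circ\Lambda_i\to\Phi$ locally uniformly and
\begin{equation}\label{eq:M}
\Big\|\sum_jc_jk_{\phi_i(p_j)}\Big\|\leqslant M\Big\|\sum_jc_jk_{p_j}\Big\|
\end{equation}
for all finite sums.
\end{cor}
\begin{pf}
The uniform closure $\overline{\mathcal B}$ is a nonempty complete metric space, and $F^\sharp$ is inward for every $F\in\overline{\mathcal B}$. The function $F\mapsto\|K_{F^\sharp}(1)\|$ is finite and lower semicontinuous on it. By Baire's theorem, it is bounded by some $M$ on a nonempty open subset. This subset contains some $F\in\mathcal B$.

If $\Phi=\exp G$, apply Proposition~\ref{prop:glue} to $F$ and $G$, and let $\phi_i$ be the time-one map of $\tilde F$. For large $i$, $\tilde F$ lies in the open subset, which gives \eqref{eq:M}. The convergence follows from the continuous dependence of solutions on the field. A general $\Phi$ is obtained by a diagonal argument.\eop
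\end{pf}

We shall use three kinds of elements of $\mathcal S$:
\begin{align*}
R_b(W,Z)&=(W+b,\,Z),\qquad b>0,\\
T_a(W,Z)&=(W+2\langle Z,a\rangle+|a|^2,\ Z+a),\\
\Psi(W,Z)&=(W+Z_1^2,\ 0).
\end{align*}
The first two arise from the model fields $(b,-\varepsilon Z)$ and $(\varepsilon+2\langle Z,a\rangle,-\varepsilon Z+a)$ as $\varepsilon\to0$. For the third, let $0<\theta<1$. Then $G=(\varepsilon+2\kappa\theta Z_1^2,-\kappa Z)$ is a model field, and
\[
\exp G=\big(W+\varepsilon+\theta(1-e^{-2\kappa})Z_1^2,\ e^{-\kappa}Z\big).
\]
This tends to $\Psi$ as $\varepsilon\to0$, $\theta\to1$ and $\kappa\to\infty$.

The maps $T_a$ generate the Heisenberg group $\mathbb G$, whose orbits are the level sets of $\varrho$. Every translation in $\im W$ is a commutator of two of them. So each element of $\mathbb G$ is a product of at most five maps $T_a$.

\subsection{The limit space}\label{ss:limit}

Put $\mathcal U_1=\{\varrho>1\}$ and $u_0=(2,0)$.

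\begin{prop}\label{prop:limit}
There is a nonzero RKHS $X_\infty$ on $\mathcal U_1$, whose elements vanish at $u_0$, such that
\[
f\mapsto f\circ\Phi-f(\Phi(u_0))
\]
acts on $X_\infty$ with norm at most $M$ for every $\Phi\in\mathcal S$.
\end{prop}
\begin{pf}
\textbf{Choice of the scales.} Let $B\subset\mathcal U$ be the closed ball of radius $1/4$ centered at $(1,0)$. Let $\osc(v,\delta)$ be the diameter of $\{k_{\Lambda(u)}\colon u\in B\}$ in $X$. By Lemma~\ref{lem:point}(3) and (4), for small $v$,
\[
c\delta\leqslant\osc(v,\delta)\leqslant C\delta^{-N_0}.
\]
Put $C_2=4^{7N_0+8}$ and $J=\lfloor\frac15\log_4(1/v)\rfloor$. Suppose that $\osc(v,\delta)>C_2\osc(v,4\delta)$ for all $\delta=4^{-j}v^{6/5}$ with $1\leqslant j\leqslant J$. Then $C_2^J\leqslant Cv^{-7(N_0+1)/5}$, which is false for small $v$. Hence there are windows $\Lambda_i$, with $v_i\to0$, such that
\begin{equation}\label{eq:doub}
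\osc(v_i,\delta_i)\leqslant C_2\osc(v_i,4\delta_i).
\end{equation}
We define
\[
\mathsf k_i(u)=\frac{k_{\Lambda_i(u)}-k_{\Lambda_i(u_0)}}{\osc(v_i,\delta_i)} .
\]

\textbf{Local bounds.} Let $u\in\mathcal U_1$. Then $u=\Phi(1,0)$ for some $\Phi=\gamma\circ R_b$ with $\gamma\in\mathbb G$ and $b>0$. This map is biholomorphic, and it is a product of at most six elements of $\mathcal S$. Corollary~\ref{cor:M} gives maps that converge to $\Phi$ and satisfy \eqref{eq:M} with $M^6$. For large $i$, their images of $B$ contain a fixed neighborhood of $u$. So $\mathsf k_i$ has oscillation at most $M^6$ on this neighborhood. Since $\mathcal U_1$ is connected and $\mathsf k_i(u_0)=0$, the maps $\mathsf k_i$ are eventually bounded on each compact subset of $\mathcal U_1$.

\textbf{The limit.} By Montel's theorem, a subsequence of $\langle\mathsf k_i(u'),\mathsf k_i(u)\rangle$ converges locally uniformly to a positive semidefinite kernel $\mathcal K(u,u')$. This kernel is holomorphic in $u$ and antiholomorphic in $u'$. Let $X_\infty$ be its RKHS, and put $\mathcal K_{u'}=\mathcal K(\cdot,u')$. Then $\mathcal K_{u_0}=0$.

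Replacing $\delta$ by $4\delta$ amounts to composing $\Lambda$ with $(W,Z)\mapsto(4W,2Z)$. This map sends $B$ onto a compact subset of $\mathcal U_1$. By \eqref{eq:doub}, $\mathsf k_i$ has oscillation at least $1/C_2$ on that set. Hence $\mathcal K\ne0$.

Finally, if $\Phi\in\mathcal S$ and $\sum_jc_j=0$, then \eqref{eq:M} gives in the limit
\[
\Big\|\sum_jc_j\mathcal K_{\Phi(u_j)}\Big\|\leqslant M\Big\|\sum_jc_j\mathcal K_{u_j}\Big\| .
\]
Since $\mathcal K_{u_0}=0$, this is the stated bound in dual form.\eop
\end{pf}

\begin{lem}\label{lem:nondeg}
For every $N\in\mathbb N$, there is $f\in X_\infty$ with $\partial_W^{N+1}f(u_0)\ne0$.
\end{lem}
\begin{pf}
Suppose not. Composing with the maps $\gamma\circ R_b$, we find that $\partial_W^{N+1}f=0$ on $\{\varrho>2\}$, hence on $\mathcal U_1$, for all $f\in X_\infty$.

If $G$ is a model field, then so is $tG$ for $t>0$. Differentiating the identity $\partial_W^{N+1}(f\circ\exp tG)=0$ at $t=0$ gives $\partial_W^{N+1}(G\cdot\nabla f)=0$. We apply this to the model fields $(1,-Z+\psi_0a')$ with $|a'|\leqslant1$, and subtract the case $a'=0$. It follows that $e^{-W}\partial_{Z_j}f$ is a polynomial in $W$ for each $j$. Since $\partial_{Z_j}f$ is also a polynomial in $W$, it vanishes.

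So every element of $X_\infty$ is independent of $Z$. Applied to $f\circ\Psi$, this shows that $f$ is constant, hence zero. This contradicts Proposition~\ref{prop:limit}.\eop
\end{pf}

\noindent\textbf{Proof of Theorem \ref{thm:curved}.}
The space $Y=\{\partial_Wf\colon f\in X_\infty\}$ is the RKHS of the kernel $\mathcal H=\partial_W\partial_{\overline{W'}}\mathcal K$. Write $\mathcal H^\Phi(u,u')=\mathcal H(\Phi(u),\Phi(u'))$, and let $\preceq$ denote the order of positive semidefinite kernels. Composition with $T_a$ or with $\Psi$ commutes with $\partial_W$. Hence
\[
\mathcal H^\Psi\preceq M^2\mathcal H,\qquad M^{-10}\mathcal H\preceq\mathcal H^\gamma\preceq M^{10}\mathcal H\quad(\gamma\in\mathbb G).
\]

The group $\mathbb G$ is nilpotent, so it carries an invariant mean. As in \cite{Dix}, let $\mathcal H_\circ$ be the mean of $\gamma\mapsto\mathcal H^\gamma$. These kernels are locally uniformly bounded, so $\mathcal H_\circ$ is again holomorphic in $u$ and antiholomorphic in $u'$. It is $\mathbb G$-invariant, and it lies between $M^{-10}\mathcal H$ and $M^{10}\mathcal H$. It therefore defines an equivalent norm on $Y$, which we use from now on. In this norm, composition with $\Psi$ has norm at most $M^{11}$.

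By invariance, $\mathcal H_\circ(u,u)=\phi(2\varrho(u))$ for a real analytic function $\phi$. A kernel of this type is determined by its diagonal. So, near $(u_0,u_0)$,
\begin{equation}\label{eq:inv}
\mathcal H_\circ(u,u')=\phi\big(W+\overline{W'}-2\langle Z,Z'\rangle\big).
\end{equation}
Fix $N$, and consider the bounded functionals
\[
\lambda_j(f)=\frac{j!}{(2j)!}\,\partial_W^{N-j}\partial_{Z_1}^{2j}f(u_0),\quad0\leqslant j\leqslant N,
\]
on $Y$. Their inner products are obtained by applying them to both variables of \eqref{eq:inv}. They are pairwise orthogonal, and
\[
\|\lambda_j\|^2=4^j\binom{2j}{j}^{-1}\phi^{(2N)}(4)=4^j\binom{2j}{j}^{-1}\|\lambda_0\|^2 .
\]
By Lemma~\ref{lem:nondeg}, $\lambda_0\ne0$. On the other hand, expanding $f(W+Z_1^2,0)$ in powers of $Z_1$ gives $\lambda_j(f\circ\Psi)=\lambda_0(f)$ for every $j$. Choose a unit vector $f$ with $\lambda_0(f)=\|\lambda_0\|$. Bessel's inequality yields
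\[
\sum_{j=0}^N4^{-j}\binom{2j}{j}=\sum_{j=0}^N\frac{|\lambda_j(f\circ\Psi)|^2}{\|\lambda_j\|^2}\leqslant M^{22}.
\]
The left-hand side grows like $\sqrt N$, and $N$ is arbitrary. This contradiction proves the first assertion.

For the second, let $F$ be an inward field with $\|K_F(1)\|=\infty$. Replacing $F$ by $F/j$ for a large integer $j$, we may assume that $\|F\|<1$. For $q_0\in\Omega$ and $\varepsilon>0$, the field $F+\varepsilon(q_0-q)$ is strictly inward, and this property is stable under small uniform perturbations. By dilation and the Oka--Weil theorem, $F$ is thus a uniform limit of strictly inward polynomial fields. Lower semicontinuity gives the claim.\eop

\subsection{Characterization of the polydisc}

A domain is \emph{Reinhardt} if it is invariant under the rotation of each coordinate. Examples are the unit balls of the weighted $\ell^p$ norms. Here a polydisc means a product of discs centered at the origin. The following proposition is proved in the appendix.

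\begin{prop}\label{prop:rein}
A bounded convex Reinhardt domain is either a polydisc or curved.
\end{prop}

\begin{thm}\label{thm:main}
For a bounded convex Reinhardt domain $\Omega\subset\C^n$, the following assertions are equivalent.
\begin{enumerate}
\item The domain $\Omega$ is a polydisc.
\item There is a universal RKHS on $\Omega$.
\item There is a nontrivial RKHS on $\Omega$ on which $\|K_F(1)\|$ is bounded over the strictly inward polynomial fields with $\|F\|\leqslant1$.
\item There are a nontrivial RKHS on $\Omega$ and a constant $C$ such that every admissible $F$ induces a strongly continuous semigroup with $\|K_F(t)\|\leqslant e^{Ct\|F\|}$.
\end{enumerate}
\end{thm}
\begin{pf}
After a scaling of the coordinates, Theorem~\ref{thm:poly} shows that (1) implies (4). Clearly (4) implies (2) and (3). Each of these implies (1), by Proposition~\ref{prop:rein} and Theorem~\ref{thm:curved}.\eop
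\end{pf}

\section{The dual Koopman observer on $\HH(\D^n)$}\label{sec:obs}

Strong continuity makes the classical theory of infinite-dimensional observers available \cite{GL,CZ}. Let $\Omega=\D^n$, and let $\mathbf y=h(\mathbf x)$ with $h\in(\HH)^m$. We add the second assumption of \cite{MMW}, in the following form.
\begin{itemize}
\item[] \textbf{Assumption 2 (strict invariance).} For every $t>0$, the set $\varphi^t(\D^n)$ is relatively compact in $\D^n$.
\end{itemize}
Put $C_hf=(\langle f,h_i\rangle)_{i=1}^m$, so that $C_hk_{\mathbf x}=\overline{h(\mathbf x)}$. The subspace $H_0=\{f\in\HH\colon\langle f,1\rangle=0\}$ is invariant under $K_F(t)^*$. Given a gain $L\colon\C^m\to H_0$ and a locally bounded measurement noise $\mathbf n$, the dual Koopman observer is
\begin{equation}\label{eq:obs}
\dot{\hat f}=A_F^*\hat f+L\big(C_h\hat f-\overline{\mathbf y}-\mathbf n\big),\quad\langle\hat f(0),1\rangle=1 .
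\end{equation}
The error $\varepsilon=\hat f-k_{\mathbf x}$ evolves in $H_0$, and the state estimate is $\hat x_j=\langle z_j,\hat f\rangle$.

\begin{thm}\label{thm:obs}
Suppose that Assumptions 1 and 2 hold, and let $\beta<0$. The following assertions are equivalent.
\begin{enumerate}
\item For some gain $L$, the semigroup generated by $A_F^*+LC_h$ on $H_0$ has growth bound less than $\beta$.
\item We have $C_h\psi\ne0$ for every eigenvector $\psi\in H_0$ of $A_F^*$ whose eigenvalue has real part at least $\beta$.
\end{enumerate}
For a gain as in (1), the mild solutions of \eqref{eq:obs} satisfy
\[
|\hat{\mathbf x}(t)-\mathbf x(t)|\leqslant\|\varepsilon(t)\|\leqslant Ce^{\beta t}\|\varepsilon(0)\|+C\sup_{[0,t]}|\mathbf n| .
\]
\end{thm}
\begin{pf}
An eigenvector with $C_h\psi=0$ remains an eigenvector of $A_F^*+LC_h$ for every $L$. So (1) implies (2).

Conversely, Assumption 2 and Montel's theorem show that $K_F(t)$ is compact for $t>0$. By Theorem~\ref{thm:poly}, $K_F(t)^*$ is thus a compact strongly continuous semigroup on $H_0$. Hence $H_0=H^+\oplus H^-$, where $H^+$ is the finite-dimensional spectral subspace for $\re\lambda\geqslant\beta$, and $H^-$ is invariant with growth bound less than $\beta$ \cite[Section V.3]{EN}. By (2) and the Hautus test, the system restricted to $H^+$ is observable. We choose $L$ with range in $H^+$ so as to place its poles in $\re\lambda<\beta$. The error dynamics is then block triangular, and (1) follows.

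The last estimate follows from variation of constants and the orthonormality of the functions $z_j$.\eop
\end{pf}

In \cite[Theorem 22]{MMW}, a spectral condition of this kind is shown to be sufficient for weak convergence, when the equilibrium has simple nonresonant eigenvalues. Here the convergence is in norm and is robust to noise, and the condition is also necessary for it. Neither nonresonance nor an expansion in eigenfunctions is used.

\section{Examples}\label{sec:ex}

Both examples use the function
\[
\kappa(\zeta)=1+\frac2\pi\log\frac2{1-\zeta},\qquad\zeta\in\D .
\]
Since $\re\kappa\geqslant1$ and $|\im\kappa|\leqslant1$, we have $|\kappa-1|\leqslant\re\kappa$.

I) The field of Theorem~\ref{thm:curved} is obtained from Baire's theorem. For the Hardy space of the unit ball of $\C^2$, there is an explicit one, with real coefficients:
\[
F(z)=\big((\kappa(z_1)-1)z_2^2,\ -\kappa(z_1)z_2\big).
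\]
It is continuous on the closed ball, because $|z_2|^2\leqslant2|1-z_1|$ there. It is inward, because $\re\langle F(z),z\rangle\leqslant0$.

Fix $t>0$. Near a point $(\zeta,0)$ with $|\zeta|=1$ and $\zeta\ne1$, the flow extends holomorphically, and
\[
\varphi_1^t=z_1+c(z_1)z_2^2+O(|z_2|^3),\quad c=\frac{\kappa-1}{2\kappa}\big(1-e^{-2\kappa t}\big).
\]
Let $f_N=g(z_1)z_1^N$, where $g$ is a polynomial. Then $N\|f_N\|^2\to\int_{\mathbb T}|g|^2$. We parametrize the sphere by $z_2=u/\sqrt N$ and $z_1=\zeta\sqrt{1-|z_2|^2}$. Then $|\varphi^t_1|^{2N}$ tends to $\exp(-|u|^2+2\re(c(\zeta)\overline\zeta u^2))$, and Fatou's lemma gives
\[
\liminf_{N\to\infty}N\|K_F(t)f_N\|^2\geqslant\int_{\mathbb T}\frac{|g|^2}{\sqrt{1-4|c|^2}} .
\]
Since $c(\zeta)\to1/2$ as $\zeta\to1$ and $g$ is arbitrary, $K_F(t)$ is unbounded for every $t>0$.

II) Some control of $F$ near the boundary is needed in Theorem~\ref{thm:poly}. The unbounded field
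\[
F(z)=\big(\kappa(z_2)-1-\kappa(z_2)z_1,\ 0\big)
\]
leaves $\D^2$ forward invariant. For $t>0$, we have $\varphi^t_1(0,r)=(1-1/\kappa(r))(1-e^{-\kappa(r)t})$, which tends to $1$ as $r\to1$. Hence $\|k_{\varphi^t(0,r)}\|/\|k_{(0,r)}\|\to\infty$, and $K_F(t)$ is unbounded on $\HH(\D^2)$.

\section{Conclusion and perspectives}\label{sec:end}

For holomorphic vector fields that are continuous up to the boundary, the setting of \cite{MMW} is more than a convenient choice. On the polydisc, forward invariance alone makes the dual Koopman system well posed, with bounds that involve no derivative of the field. On a smooth bounded convex domain in dimension at least two, and on any other bounded convex Reinhardt domain, no nontrivial RKHS of holomorphic functions has this property.

The obstruction concerns the class of systems as a whole. An individual system on the ball may well admit a good space. For instance, a change of variables shows that the Bergman space is invariant whenever $\operatorname{div}F$ is bounded. Theorem~\ref{thm:curved} says that some information beyond the size of $F$ is unavoidable on curved domains, even for polynomial systems.

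Several problems remain. We have not classified the convex domains that are neither curved nor polydiscs, such as convex polyhedra. The final step of the proof uses orthogonality, and we do not know which Banach spaces escape it. Lastly, Assumption 2 forces a globally attracting equilibrium, so Theorem~\ref{thm:obs} does not address other attractors.

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:inward}.}
Assume that $0\in\Omega$. For $\varepsilon>0$, the field $F-\varepsilon q$ is strictly inward. By uniform continuity, it is strictly inward on $\partial(r\Omega)$ for $r<1$ close to $1$. These sets are therefore forward invariant, and $F-\varepsilon q$ is admissible.

Choose $t_0>0$ such that, for all small $\varepsilon$, the solution from $0$ stays in a fixed compact subset of $\Omega$ on $[0,t_0]$. The flows are uniformly bounded and uniformly Lipschitz in $t$. As $\varepsilon\to0$, a subsequence converges locally uniformly on $[0,t_0]\times\Omega$ to holomorphic maps with values in $\overline\Omega$. Each of them sends $0$ into $\Omega$. By the minimum principle for the functions $\re\nu$, it sends all of $\Omega$ into $\Omega$. So the solutions of $\dot{\mathbf x}=F(\mathbf x)$ exist on $[0,t_0]$ from every initial point, and we can iterate.\eop

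\medskip
\textbf{Proof of Lemma \ref{lem:geom}.}

\emph{Proof of (1).} By \eqref{eq:exp}, near the origin of $\overline D$,
\[
\re w\geqslant\tfrac12|z|^2+\re S(z)-C_0(\im w)^2 .
\]
Let $\tau>0$ be small. For any $p\in\overline D$, this inequality applies to $2\tau p\in\overline D$, and gives
\[
\tfrac12\re w\geqslant\tau\big(\tfrac12|z|^2+\re S(z)-C_0(\im w)^2\big).
\]
With $\tau'=\tau(C_0+1)$, we obtain
\[
\re\ell\geqslant\tfrac12\re w-\tau'(\re w)^2+\tau\big(\tfrac12|z|^2+(\im w)^2\big).
\]
For small $\tau$, the right-hand side is at least $c|p|^2$. Then $|w|\leqslant|\ell|+C|p|^2\leqslant C|\ell|$.

\emph{Proof of (2).} Consider a sequence of pairs with $r\to0$. Any limit is a pair $((0,s_*),\nu_*)$ with $\re\nu_*''(s_*)=0$. Then $\re\nu''_*\geqslant0$ on $E(0)$, which is a neighborhood of $0$, so $\nu''_*=0$. Hence $\nu'_*$ is the unique inner normal $V\mapsto V_w$ of $D$ at $0$. This also settles the case $r=0$, so we assume that $r>0$. We can write
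\[
\re\nu'(V)=\lambda(\re V_w-\xi\cdot\tilde V),\qquad\lambda\to1,\quad\xi\to0,
\]
where $\tilde V=(\im V_w,V_z)$ is regarded as a real vector. Note that $|p|\leqslant Cr$ and $\dist(s,E(0))\to0$.

Let $\theta$ be a real vector with $|\theta|\leqslant1$. By Lemma~\ref{lem:point}(2), uniformly in $\theta$, there are points $p'\in\partial D$ with $\tilde p'=\tilde p+r\theta+o(r)$ and $E(p')\to E(0)$. The convex sets $E(p')$ contain a fixed ball centered at $0$, and $\dist(s,E(p'))\to0$. Hence $(1-t)s\in E(p')$ for some $t\to0$.

We test the normal $\nu$ on the point $(p',(1-t)s)\in\overline\Omega$. Since $\re w\geqslant g(\tilde p)$ and $\varsigma\leqslant r^2$,
\begin{align*}
\xi\cdot(\tilde p'-\tilde p)&\leqslant g(\tilde p')-g(\tilde p)+t\varsigma/\lambda\\
&=r\,\nabla Q(\tilde p)\cdot\theta+r^2Q(\theta)+o(r^2).
\end{align*}
With $\xi'=\xi-\nabla Q(\tilde p)$, this reads
\[
\xi'\cdot\theta\leqslant rQ(\theta)+o(r)+o(|\xi'|).
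\]
Take $\theta$ parallel to $\xi'$, of fixed length $\varepsilon$. Then $\limsup|\xi'|/r\leqslant C\varepsilon$, so $\xi'=o(r)$.

Since $|w|\leqslant r^{4/3}$, we get $\xi=\nabla Q(0,z)+o(r)$. Finally,
\[
\nabla Q(0,z)\cdot\tilde V=\re\big(S'(z)V_z+2\langle V_z,z\rangle\big)+O(r)|V_w| .
\]
A complex linear functional is determined by its real part, and (2) follows.

\emph{Proof of (3).} For large $C_1$, the disc $\Delta=\{\re w>C_1|w|^2\}$ lies in the slice $D\cap\{z=0\}$, and we regard it as a subset of $\Omega$. Define $\gamma=\ell/(1+\sqrt\ell+C_1\ell)$ on $\overline D$. Then $|\gamma|\geqslant c|\ell|$ and, for $p\ne0$,
\[
\re\gamma-C_1|\gamma|^2=|\gamma|^2\re\big(\ell^{-1}+\ell^{-1/2}\big)\geqslant c\big(\re\ell+|\ell|^{3/2}\big).
\]
By (1), it follows that $\gamma\in\Delta$ and $\dist(\gamma,\partial\Delta)\geqslant c\mu$. The distance to $\partial\Omega$ is concave on $\overline\Omega$, and it is positive at the center of $\Delta$. Hence the point $q'=(\gamma,0,0)$ satisfies $\dist(q',\partial\Omega)\geqslant c\mu$.

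Put $F=\frac12(\gamma-w,-z)$. For every pair $(q,\nu)$,
\[
\re\nu'(F)+\varsigma=\tfrac12\re\nu(q'-q)+\tfrac12\varsigma\geqslant c\mu+\tfrac12\varsigma,
\]
which is \eqref{B2}. Since $\gamma-w=O(|\ell|^{3/2}+|p|^2)=O(\mu)$, condition \eqref{B1} holds too.\eop

\medskip
\textbf{Proof of Proposition \ref{prop:rein}.}
By convexity, $\Omega$ is invariant under multiplication of each coordinate by a number of modulus at most one. For $I\subseteq\{1,\dots,n\}$, the projection $\Omega_I$ on the coordinates in $I$ therefore coincides with the corresponding slice. Let $\Gamma_I$ be the set of points of $\partial\Omega_I$ at which every inner normal has all its components nonzero. This set is open in $\partial\Omega_I$, because a limit of normals is a normal.

\emph{Step 1: $\Gamma_I\neq\emptyset$ for some $I$ with $|I|\geqslant2$.} Scale the coordinates so that each one-dimensional projection is $\D$, and suppose that $\Omega\ne\D^n$. Let $I$ be minimal with $\Omega_I\ne\D^I$. Then $|I|\geqslant2$, and some $a\in\partial\Omega_I$ lies in $\D^I$. Suppose that a normal $\nu$ at $a$ has $\nu_j=0$. Then $\re\nu$ attains its minimum over $\Omega_{I\setminus\{j\}}=\D^{I\setminus\{j\}}$ at an interior point, which is impossible. So $a\in\Gamma_I$.

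From now on, $I$ is of maximal cardinality with $\Gamma_I\ne\emptyset$. We put $D=\Omega_I$ and $\Gamma=\Gamma_I$.

\emph{Step 2: the fibres.} Let $a\in\Gamma$ and $j\notin I$, and put $I'=I\cup\{j\}$. Suppose that $(a,s_j)\notin\overline{\Omega_{I'}}$ for all $s_j\ne0$. Choose $p_i\in D$ with $p_i\to a$, and $t_i>0$ with $(p_i,t_i)\in\partial\Omega_{I'}$. Then $t_i\to0$.

Let $(\nu'_i,\nu''_i)$ be any normals at these points. Since $p_i$ is interior to $D$, we have $\nu''_i\ne0$. Any limit $(\nu',\nu'')$ is a normal at $(a,0)$. Here $\nu'\ne0$, because $\Omega_{I'}$ contains a neighborhood of the origin. So $\nu'$ is a positive multiple of a normal of $D$ at $a$, and all its components are nonzero. Hence $(p_i,t_i)\in\Gamma_{I'}$ for large $i$, which contradicts maximality.

Thus $E(a)$ contains a disc around $0$ in each coordinate axis. By convexity, it is a neighborhood of $0$.

\emph{Step 3: the Levi form.} Almost every $a\in\Gamma$ has nonzero coordinates and admits a second order expansion. After a diagonal change of variables, $a=(1,\dots,1)$. By rotation invariance, the normal is $\nu(V)=-\sum_j\nu_jV_j$ with all $\nu_j>0$.

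Let $Q\geqslant0$ be the second fundamental form at $a$, and let $\theta,\theta'$ be real vectors in $\ker\nu$. The curve $t\mapsto(e^{it\theta_j})_j$ lies in $\partial D$, which gives $Q(i\theta)=\frac12\sum_j\nu_j\theta_j^2$. The domain is invariant under complex conjugation, so $Q(\theta+i\theta')=Q(\theta)+Q(i\theta')$. For $z=\theta+i\theta'\ne0$, we conclude that
\[
2H(z)=Q(z)+Q(iz)\geqslant Q(i\theta')+Q(i\theta)>0 .
\]
Therefore $\Omega$ is curved.\eop

\end{document}
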